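# SHORTEST NETWORKS AND CURVED SIMPLICIAL CYLINDERS SEPARATING $k$ ARBITRARY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki showed that, in the non-degenerate case, the least length of a network joining three convex sets in $R^n$ equals the greatest width of a triangular cylinder separating them. We ask what remains of this for $k$ arbitrary sets in a metric space, when a cylinder may be the preimage of a simplex under any nonexpansive map. The two values differ by a factor of at most $\sqrt{\pi k/2}$. This is asymptotically best possible, even for domains in $R^3$ with their inner metric. For three sets in $R^n$, $n\ge2$, the best factor is $2/\sqrt3$. Our methods also show that the worst integrality gap of the standard relaxation of the rooted group Steiner problem, over undirected graphs of any size with $k$ groups, has exact order $k^{1/3}$.

**Key words.** duality theorem, separation theorem, simplicial cylinder, shortest network, integrality gap

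**AMS subject classifications.** 90C46, 51F30, 90C27

## 1. Introduction

The shortest network problem asks for a tree of least length that touches several given sets. Let $C_1,\dots,C_k$ $(k\ge2)$ be non-empty subsets of a metric space $(X,d)$. A *network* is a finite tree whose vertices are points of $X$, not necessarily distinct. Its length is the sum of the distances between adjacent vertices. We consider

$$(P)\qquad\text{Minimize the length of a network that has a vertex in every }C_i.$$

For three convex sets in the plane, $(P)$ arises from the three-phase partition problem, and Kawasaki [9] found a dual problem in terms of separating triangles. In [10] he treated three closed convex sets with non-empty interior in $R^n$. If $(P)$ has a non-degenerate solution, its value is the greatest width of a separating triangular cylinder.

The problem $(P)$ makes sense for any number of sets, convex or not, and inside a domain with obstacles. So it is natural to ask: *if no short network joins the sets, must a wide simplicial cylinder separate them?* A straight cylinder cannot do so, since disjoint sets may have convex hulls with a common point. However, a triangular cylinder is the preimage of a triangle under an orthogonal projection, and weak duality uses only that the projection is nonexpansive. We therefore admit all nonexpansive maps, and call the resulting dual problem $(D)$. Our answer is

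$$\sup(D)\le\inf(P)\le\sqrt{\pi k/2}\,\sup(D).\tag{1.1}$$

Over all metric spaces, the constant $\sqrt{\pi/2}$ cannot be lowered, whatever simplices and maps are used (Theorem 5.3). The order $\sqrt k$ is needed even for $k$ points of Euclidean $R^3$. For $k=3$ the best factor is $4/3$ in general and $2/\sqrt3$ in $R^n$, $n\ge2$. For $k\ge4$ we do not determine the best constant in Euclidean space.

We also treat the linear programming version of $(D)$. Its worst gap still has order $\sqrt k$, but the order drops to exactly $k^{1/3}$ when one of the sets is a point (Theorem 6.2). Up to a factor 2, the latter is the integrality gap of the group Steiner relaxation of Garg, Konjevod and Ravi [4]. The best earlier lower bound in terms of $k$ known to us has order $\log^2k$ [7].

Section 2 collects auxiliary facts. In Section 3 we construct a map into a regular simplex from the primal problem. Section 4 contains the duality theorems, and Section 5 shows that they are sharp. Section 6 deals with linear programming duals, and Section 7 compares the results with earlier work.

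Throughout, $K:=\{1,\dots,k\}$, $L:=\inf(P)$, and $\|\cdot\|$ is the Euclidean norm. For numbers or functions $f_i$ and $S\subset K$, we write $f_S:=\sum_{i\in S}f_i$. Expectation is denoted by $E$, and

$$\kappa:=\sqrt{\lfloor k^2/4\rfloor/k}\le\sqrt k/2 .$$

## 2. Preliminaries

Let $\Delta$ be a simplex with $k$ vertices in a Euclidean space of dimension $k-1$, and let $\beta_1,\dots,\beta_k$ be its barycentric coordinates. Its *width* is the least distance between two parallel hyperplanes enclosing it. The following is classical, cf. [1].

**Lemma 2.1.** *The width of $\Delta$ is $1/\max_S\|\nabla\beta_S\|$.*

*Proof.* The reciprocal of the width is the largest gradient norm of an affine function mapping $\Delta$ into $[0,1]$. These functions are $\sum t_i\beta_i$ with $t\in[0,1]^k$, that is, the convex combinations of the $\beta_S$. □

In particular, the regular simplex $\Delta_t:=\{y\in R^k\mid y\ge0,\ y_K=t\}$ has edge $\sqrt2\,t$ and width $t/\kappa$.

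A *game* is a function $u:2^K\to R$ with $u(\emptyset)=0$. An index $i$ is *null* if $u(S\cup\{i\})=u(S)$ for all $S$. Let $S_p$ contain each index independently with probability $p$. The Shapley value [20], in Owen's form [18], is

$$\varphi_i(u)=\int_0^1E\big[u(S_p\cup\{i\})-u(S_p\setminus\{i\})\big]\,dp .$$

It is linear in $u$, its components add up to $u(K)$, it vanishes at null indices, and it is nonnegative for monotone $u$. The integrand equals $E[u(S_p)(1_{i\in S_p}-p)]/(p(1-p))$. Hence

$$a^T\varphi(u)=\int_0^1\frac{E[u(S_p)\,a_{S_p}]}{p(1-p)}\,dp\qquad\text{if }a_K=0.\tag{2.1}$$

We need an estimate of (2.1) as a tool, and prove it to keep the paper self-contained.

**Lemma 2.2.** *Let $\theta\in R^k$ satisfy $\theta_K=0$. Put $\lambda:=\|\theta\|^2/2$ and $\Phi(p):=\prod_j(1-p+pe^{\mathrm i\theta_j})$. Then*

$$\int_0^1\frac{1-\operatorname{Re}\Phi(p)}{p(1-p)}\,dp\le\int_0^1\frac{1-e^{-\lambda p(1-p)}}{p(1-p)}\,dp.\tag{2.2}$$

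*Proof.* We may assume that $\Phi$ is not constant. Its zeros lie on the line $\Gamma:=\{\operatorname{Re}p=1/2\}$. Since $\theta_K=0$, we have $\Phi(0)=\Phi(1)=1$ and $\Phi(1-\bar p)=\overline{\Phi(p)}$. So $\Phi$ is real on $\Gamma$. Let $A$ be the polynomial with $A(0)=0$ and $A'=(1-\Phi)/(p(1-p))$. Then $\operatorname{Re}A$ is constant on $\Gamma$, and the left side $I$ of (2.2) is twice this constant.

In the half-plane $\operatorname{Re}p<1/2$ we have $\operatorname{Re}(\Phi'/\Phi)<0$. Let $p(\tau)$, $0\le\tau<T$, be the maximal solution there of $p'=-\Phi/\Phi'$ with $p(0)=0$. Then $\Phi(p(\tau))=e^{-\tau}$, so the curve is bounded. Its limit set as $\tau\to T$ is connected and finite, hence a point $p_*$. If $T<\infty$, then $p_*\in\Gamma$ by maximality. If $T=\infty$, then $p_*\in\Gamma$ is a zero of $\Phi$, and the convergence is exponential.

Put $z:=p/(1-p)$ and $h(\tau):=-\log|z(\tau)|>0$, and set $h:=0$ for $\tau\ge T$. Then $h$ is continuous on $(0,\infty)$, has a logarithmic singularity at $0$, and decays at least exponentially. With $B(\tau):=\int_0^\tau h$, integration by parts gives

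$$\frac I2=\operatorname{Re}A(p_*)=-\int_0^T(1-e^{-\tau})h'\,d\tau=\int_0^\infty he^{-\tau}d\tau=\int_0^\infty Be^{-\tau}d\tau.\tag{2.3}$$

For $|z|<1$, define

$$H(z):=\sum_j\theta_j^2\int_0^1(1-s)\frac{ze^{\mathrm is\theta_j}}{1+ze^{\mathrm is\theta_j}}\,ds .$$

Apply Taylor's formula to $s\mapsto\log(1+ze^{\mathrm is\theta_j})$ and sum over $j$. The linear terms cancel, and we get $zH'(z)=-\log\Phi(p)$, which equals $\tau$ on the curve. Thus $\operatorname{Re}H(z(\tau))=B(\tau)-\tau h(\tau)$. Since $\operatorname{Re}\frac{\zeta}{1+\zeta}\le\frac{|\zeta|}{1+|\zeta|}$ for $|\zeta|<1$,

$$B(\tau)\le\tau h(\tau)+\frac{\lambda}{1+e^{h(\tau)}}.\tag{2.4}$$

Letting $\tau\to T$ shows that $B(\infty)\le\lambda/2$, so (2.4) holds for all $\tau>0$.

Let $B_0(\tau):=\min_{y\ge0}\{\tau y+\lambda/(1+e^y)\}$. The minimizer $h_0(\tau)$ is $\log((1-p)/p)$ when $\tau=\lambda p(1-p)$ with $0<p\le1/2$, and is $0$ when $\tau\ge\lambda/4$. Further, $B_0'=h_0$, $B_0(0+)=0$ and $B_0(\infty)=\lambda/2$. If $B-B_0$ were positive somewhere, it would have a positive interior maximum. There $h=h_0$, which contradicts (2.4). So $B\le B_0$, and (2.3) gives $I\le2\int_0^\infty h_0e^{-\tau}d\tau$. After an integration by parts and the substitution $\tau=\lambda p(1-p)$, this is (2.2). □

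**Lemma 2.3.** *If a game $u$ satisfies $u(K)=0$, then $\|\varphi(u)\|\le\sqrt{2\pi}\,\|u\|_\infty$. For $k=3$, the constant may be replaced by $2\kappa$.*

*Proof.* Put $a:=\varphi(u)$, so that $a_K=0$. As in [6], we use $|y|=\frac2\pi\int_0^\infty(1-\cos sy)s^{-2}ds$. For $\theta=sa$, the number $\Phi(p)$ is the characteristic function of $a_{S_p}$ at $s$, while $e^{-\lambda p(1-p)}$ is that of a centered normal variable with variance $p(1-p)\|a\|^2$. Hence Lemma 2.2 yields

$$\int_0^1\frac{E|a_{S_p}|}{p(1-p)}\,dp\le\sqrt{\frac2\pi}\,\|a\|\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\sqrt{2\pi}\,\|a\|.$$

For $k=3$, the left side equals $\sum|a_i|=2\max|a_i|\le2\kappa\|a\|$. Both assertions now follow from (2.1). □

## 3. The primal problem for $k$ sets

In [10], the dual solution is read off from the optimality conditions at one minimizer. Without convexity these conditions carry no global information. We use instead all subproblems of $(P)$, rooted at all points.

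For $x\in X$ and $S\subset K$, let $\ell_x(S)$ be the infimum of the lengths of networks that have $x$ as a vertex and meet $C_i$ for every $i\in S$. This is a version for sets of the Steiner tree game [16]. It is monotone, $\ell_x(K)\ge L$, and $i$ is null in $\ell_x$ when $x\in C_i$. Adding one edge shows that

$$\|\ell_x-\ell_{x'}\|_\infty\le d(x,x').\tag{3.1}$$

**Theorem 3.1.** *If $L>0$, there is a nonexpansive map from $X$ into a regular simplex with $k$ vertices and edge $L/\sqrt\pi$ that sends each $C_i$ into the $i$-th facet.*

*Proof.* Put $u_x:=\min\{\ell_x,L\}$ and $F(x):=\varphi(u_x)/\sqrt{2\pi}$. Since $u_x$ is monotone and $u_x(K)=L$, we have $F(x)\in\Delta_t$ with $t=L/\sqrt{2\pi}$. If $x\in C_i$, then $i$ is null, so $F_i(x)=0$. By (3.1) and Lemma 2.3, applied to $u_x-u_{x'}$, the map $F$ is nonexpansive. □

## 4. Duality theorem

**Definition 4.1.** *Let $\Delta$ be a simplex with $k$ vertices, and let $F$ be a nonexpansive map from $X$ into its affine hull. We call the pair $(F,\Delta)$ a curved simplicial cylinder, and picture it as $F^{-1}(\Delta)$. Its width is the width of $\Delta$. It separates $\{C_i\}_{i=1}^k$ if $\beta_i\circ F\le0$ on $C_i$ for every $i$.*

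When $k=3$ and $F$ is an orthogonal projection of $R^n$, this is the notion of [10]. The dual problem is

$$(D)\qquad\text{Maximize the width of a curved simplicial cylinder separating }\{C_i\}_{i=1}^k,$$

with value $0$ if there is none.

**Theorem 4.2.** *(Weak duality)* $\sup(D)\le\inf(P)$.

*Proof.* Let $(F,\Delta)$ be feasible with width $w$, and put $f_i:=w\beta_i\circ F$. Take a feasible network, root it at a vertex $x_0$, and choose a vertex $x_i\in C_i$ for each $i$. For an edge $e$ from a parent $x$ to its child $x'$, let $S(e)$ be the set of $i$ such that the path from $x_0$ to $x_i$ uses $e$. Then

$$w\le\sum_i\big(f_i(x_0)-f_i(x_i)\big)=\sum_e\big(f_{S(e)}(x)-f_{S(e)}(x')\big).\tag{4.1}$$

Each $f_S$ is nonexpansive by Lemma 2.1, so the right side is at most the length of the network. □

**Theorem 4.3.** *(Approximate strong duality) For any $k$ non-empty sets in any metric space,*

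$$\inf(P)\le\sqrt{2\pi}\,\kappa\,\sup(D)\le\sqrt{\pi k/2}\,\sup(D).$$

*Proof.* If $L>0$, the simplex of Theorem 3.1 has width $L/(\sqrt{2\pi}\,\kappa)$. □

For three sets, the loss caused by dropping convexity can be found exactly.

**Theorem 4.4.** *Let $k=3$. Then $\inf(P)\le\frac43\sup(D)$ in every metric space, and $\inf(P)\le\frac2{\sqrt3}\sup(D)$ in $R^n$. Both constants are attained, the second for every $n\ge2$.*

*Proof.* We may assume $L=1$. Using the constant $2\kappa$ of Lemma 2.3 in the proof of Theorem 3.1 gives the width $1/(2\kappa^2)=3/4$.

Let $X=R^n$ and $d_i(x):=\min\{1,d(x,C_i)\}$. For $\{i,j,l\}=K$ we have $d_i+d_j\ge1$ on $C_l$. Define on $C_l$

$$f_l:=0,\qquad f_i:=\frac{1+d_i-d_j}2,\qquad f_j:=\frac{1+d_j-d_i}2 .$$

On $C_l\cap C_j$ both definitions give the $i$-th unit vector. So $f$ is well defined on $C_1\cup C_2\cup C_3$, and $0\le f_i\le d_i$.

If $x,x'$ lie in the same set, then clearly $\|f(x)-f(x')\|\le\sqrt2\|x-x'\|$. If, say, $x\in C_1$ and $x'\in C_2$, then $a:=f_2(x)$ and $b:=f_1(x')$ lie in $[0,\|x-x'\|]$, and

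$$\|f(x)-f(x')\|^2=a^2+b^2+(a-b)^2\le2\max\{a,b\}^2 .$$

So $f/\sqrt2$ is nonexpansive. By Kirszbraun's theorem [11], a nonexpansive map from a subset of $R^n$ into a Euclidean plane has a nonexpansive extension to $R^n$. We thus obtain a separating cylinder over a regular triangle with edge $1$ and width $\sqrt3/2$.

For sharpness, take points $p_1,p_2,p_3$ at mutual distance $1$, and a point $o$ at distance $\varrho$ from each of them. Let $C_i:=\{p_j\mid j\ne i\}$, so that $L=1$. For a separating cylinder of width $w$, the functions in (4.1) satisfy $f_i(p_i)\ge w$. Hence

$$2w\le\sum_i(f_i(p_i)-f_i(o))\le3\varrho .$$

We can take $\varrho=1/\sqrt3$ in the plane and $\varrho=1/2$ in a tree. □

## 5. Sharpness

The map of Theorem 3.1 depends linearly on a game, and its target is regular. We now show that, in the worst case, no other map or simplex is asymptotically better.

**Lemma 5.1.** *Suppose that the permutations $\sigma$ of $K$ act on $X$ by isometries, with $\sigma C_i=C_{\sigma(i)}$. If a cylinder of width $w$ separates the sets, then for $t=\kappa w$ there is a map $f:X\to R^k$ such that*

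$$f\text{ is nonexpansive},\qquad f_K\equiv t,\qquad f_i\le0\text{ on }C_i\quad(i\in K).\tag{5.1}$$

*Proof.* Let $f_i(x):=t\,E\beta_{\sigma(i)}(F(\sigma x))$, where $\sigma$ is uniformly distributed. Only nonexpansiveness needs proof. The function $a^Tf$ has Lipschitz constant at most $t\sqrt{Q(a)}$, where $Q(a):=E\|\sum a_i\nabla\beta_{\sigma(i)}\|^2$. This quadratic form is invariant under permutations and vanishes on constant vectors. So $Q(a)=c^2(\|a\|^2-a_K^2/k)$ for some $c\ge0$. Taking for $a$ the indicator of a set of size $\lfloor k/2\rfloor$, we get $c\kappa\le1/w$ from Lemma 2.1. Thus $tc\le1$. □

Our examples lie in the space $V$ of all functions $2^K\to R$, with the norm $\|\cdot\|_\infty$.

**Lemma 5.2.** *Let $M\subset V$ consist of games with $u(S\cup S')\le u(S)+u(S')$ for disjoint $S,S'$. Let $C_i\subset M$ consist of games in which $i$ is null. Then a network in $M$ that has the vertex $u$ and meets $C_i$ for all $i\in S$ has length at least $u(S)$.*

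*Proof.* Root the network at $u$, and assign each $i\in S$ to a vertex in $C_i$. Let $S(v)$ be the set of indices assigned to $v$ or its descendants. Those assigned to $v$ itself are null in $v$. So, summing over the children $v'$ of $v$,

$$v(S(v))\le\sum v(S(v'))\le\sum\big(v'(S(v'))+\|v-v'\|_\infty\big).$$

The assertion follows by induction from the leaves. □

**Theorem 5.3.** *There are instances with $k$ sets and $L>0$ for which, as $k\to\infty$,*

$$\inf(P)\ge(1-o(1))\sqrt{\pi k/2}\,\sup(D).$$

*The space $X$ can be taken finite, or a bounded domain in $R^3$ with its inner metric. In particular, $1/\sqrt\pi$ is the largest constant for which Theorem 3.1 holds for all $k$.*

The example is a slightly thickened spherical simplex. Thickening hardly shortens networks, but it strongly restricts nonexpansive maps. Linearizing a Lipschitz map by averaging goes back to Lindenstrauss [14], and averages like (5.3) are familiar from projection constants [5].

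*Proof.* For $\xi\in[0,\infty)^k\setminus\{0\}$, let $\xi|S$ be the restriction of $\xi$ to $S$, and put

$$v_\xi(S):=\arcsin\big(\|\xi|S\|/\|\xi\|\big).$$

Let $M$ be the set of these games, let $\delta:=k^{-2}$, and define

$$X:=M+\{\eta\in V\mid\|\eta\|_\infty\le\delta\},\qquad C_i:=\{v_\xi\mid\xi_i=0\}.$$

*The primal value.* For disjoint $S,S'$, the angles $\alpha:=v_\xi(S)$ and $\alpha':=v_\xi(S')$ satisfy $\alpha+\alpha'\le\pi/2$, and

$$\sin^2(\alpha+\alpha')-\sin^2\alpha-\sin^2\alpha'=2\sin\alpha\sin\alpha'\cos(\alpha+\alpha')\ge0 .$$

So Lemma 5.2 applies, and feasible networks in $M$ have length at least $\pi/2$.

Given a feasible network in $X$, mark one vertex in each $C_i$. Delete unmarked leaves and bypass unmarked vertices of degree two, as long as possible. Fewer than $2k$ edges remain. Moving the unmarked vertices into $M$ lengthens each edge by at most $2\delta$. Hence $L\ge\pi/2-4k\delta$.

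*The dual value.* Let $f$ satisfy (5.1). Convolve it with a smooth probability density on $V$ supported in $\|\eta\|_\infty\le\delta/2$. The result $\tilde f$ is smooth near $M$. The map $g(\xi):=\tilde f(v_\xi)$ satisfies $g_K\equiv t$, and $g_i\le\delta$ where $\xi_i=0$.

Fix $\xi$ with positive coordinates. Let $y^S\in R^k$ be the partial derivative of $\tilde f$ at $v_\xi$ with respect to the coordinate $S$. The function $a^T\tilde f$ is $\|a\|$-Lipschitz for $\|\cdot\|_\infty$, so

$$\sum_S|a^Ty^S|\le\|a\|\qquad(a\in R^k).\tag{5.2}$$

Given $b\in[0,\infty)^k$, take $a_i=b_i\gamma_i$ with independent standard normal $\gamma_i$, and average. This gives

$$\sum_S\Big(\sum_i(b_iy_i^S)^2\Big)^{1/2}\le\sqrt{\pi/2}\,\|b\|.\tag{5.3}$$

Now $\partial_ig_i=\sum_Sy_i^S\,\partial_iv_\xi(S)$, and the angle $v_\xi(S)$ has gradient of norm at most $1/\|\xi\|$. By the Cauchy–Schwarz inequality,

$$\sum_ib_i|\partial_ig_i(\xi)|\le\sqrt{\pi/2}\,\|b\|/\|\xi\|.\tag{5.4}$$

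Let the $\xi_i$ be independent with $\Pr(\xi_i>s)=(1+s)^{-2}$. This choice is suggested by the extremal case of Hardy's inequality. The ratio of the tail to the density at $\xi_i$ is $b_i:=(1+\xi_i)/2$. Integrating along the $i$-th coordinate from $0$ and using Fubini's theorem, we get

$$Eg_i(\xi)\le\delta+E\big[b_i|\partial_ig_i(\xi)|\big].\tag{5.5}$$

Sum over $i$, and use (5.4) and $\|b\|\le(\sqrt k+\|\xi\|)/2$. Then

$$t\le t_k:=k\delta+\sqrt{\pi/8}\,\big(1+E[\sqrt k/\|\xi\|]\big).\tag{5.6}$$

For independent $\xi_i$ with a common bounded density,

$$E\frac k{\|\xi\|^2}=\int_0^\infty\big(Ee^{-s\xi_1^2/k}\big)^kds\longrightarrow\frac1{E\xi_1^2}\qquad(k\to\infty).\tag{5.7}$$

Indeed, the integrand decreases in $k$ by Jensen's inequality, tends to $e^{-sE\xi_1^2}$ by the law of large numbers, and is $O(s^{-3/2})$ for $k=3$. Here $E\xi_1^2=\infty$, so $t_k\to\sqrt{\pi/8}$. By Lemma 5.1, $\sup(D)\le t_k/\kappa$. Together with $L\ge\pi/2-o(1)$, this proves the inequality for $X$.

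*Finite spaces and domains.* Fix $t:=t_k+1/k$ and points $c_i\in C_i$. Condition (5.1) implies $f_i(x)\le d(x,c_i)$, so it confines each $f(x)$ to a compact set. By Tychonoff's theorem, it already fails on a finite subspace $X'$ containing the $c_i$, with the sets $C_i\cap X'$. We may take $X'$ invariant under permutations. By scaling, (5.1) fails on $X'$ for all larger $t$ too. Thus $\sup(D)\le t/\kappa$ on $X'$, while $\inf(P)$ has not decreased.

Place the points of $X'$ close together in $R^3$. Join each pair $x,x'$ by a polygonal arc of length $d(x,x')$, the arcs being disjoint except at their ends. This metric graph has the same primal value as $X'$. Let $\Omega$ be its open $\varepsilon$-neighborhood with the inner metric. A nonexpansive map on $\Omega$ restricts to one on $X'$, so the dual value does not increase. As $\varepsilon\to0$, the space $\Omega$ tends to the graph in the Gromov–Hausdorff sense. Since networks with fewer than $2k$ edges suffice, the primal values converge. □

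Convexity of the sets and of the space does not improve the order $\sqrt k$.

**Proposition 5.4.** *If the $C_i$ are the $k=8^m$ single points of the grid $\{1,\dots,2^m\}^3$ in $X=R^3$, $m\ge1$, then $\inf(P)\ge\frac1{12}\sqrt k\,\sup(D)$.*

*Proof.* A feasible network has length at least $1/2$ inside each of the disjoint open balls of radius $1/2$ about the points. So $L\ge k/2$.

Consider the tree formed by the centers of the dyadic subcubes of the grid. Its level $j$ has $8^j$ edges of length $\frac{\sqrt3}2\,2^{m-j}$, and their sets $S(e)$ partition $K$. For a separating cylinder of width $w$, every signed sum of the vectors $\nabla\beta_{S(e)}$ of one level has the form $2\nabla\beta_S$. Averaging over the signs gives $\sum\|\nabla\beta_{S(e)}\|^2\le4/w^2$. Hence (4.1) and the Cauchy–Schwarz inequality yield

$$w\le\sqrt3\sum_{j=1}^m8^{j/2}\,2^{m-j}\le6\sqrt k.\qquad\square$$

## 6. Extension to linear programming duals

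The proof of Theorem 4.2 also gives weak duality for the larger problem

$$(D')\qquad\begin{array}{ll}\text{Maximize}&w\\ \text{subject to}&f_K\equiv w,\quad f_i\le0\text{ on }C_i,\quad\text{every }f_S\text{ is nonexpansive.}\end{array}$$

This amounts to admitting simplices in non-Euclidean norms. For finite $X$ it is a linear program.

**Theorem 6.1.** *Always $\inf(P)\le\sqrt{\pi k/2}\,\sup(D')$. There are instances with $L>0$ and $\inf(P)\ge(\pi/4-o(1))\sqrt k\,\sup(D')$.*

*Proof.* The first assertion follows from $\sup(D)\le\sup(D')$. For the second, take the thickened space $X$ of Theorem 5.3, and smooth a feasible $f$ as before. For $a\in\{\pm1\}^k$, the function $a^Tf$ has the form $2f_S-w$. So the left side of (5.2) is at most $2$. Szarek's inequality [21] states that

$$E|a^Ty|\ge\|y\|/\sqrt2\quad\text{for uniformly random }a\in\{\pm1\}^k.\tag{6.1}$$

Hence $\sum_S\|y^S\|\le2\sqrt2$. Let the $\xi_i$ be independent and exponential with mean $1$. Then (5.5) holds with $b_i=1$, and (5.7) gives

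$$w\le k\delta+2\sqrt2\,E\|\xi\|^{-1}\le(2+o(1))/\sqrt k.$$

Since $L\ge\pi/2-o(1)$, the proof is complete. □

Next we adjoin a set consisting of one point $r\in X$. Let $(P^r)$ be the primal problem for $\{r\},C_1,\dots,C_k$; its value is $\ell_r(K)$. Consider

$$(D^r)\qquad\begin{array}{ll}\text{Maximize}&f_K(r)\\ \text{subject to}&f_i\le0\text{ on }C_i,\quad\sum_i|f_i(x)-f_i(x')|\le d(x,x')\quad(x,x'\in X).\end{array}$$

The value of $(D')$ for these $k+1$ sets lies between $\sup(D^r)$ and $2\sup(D^r)$. To see this, adjoin the function $f_K(r)-f_K$ in one direction, and discard the extra function and halve the others in the other.

Let $X$ be a finite connected undirected graph with its shortest path metric. Then $(P^r)$ is the group Steiner problem. Its standard relaxation [4] buys edge capacities of least total cost which carry, for each $i$ separately, a unit flow from $r$ to $C_i$. The linear programming dual of this relaxation is $(D^r)$, the $f_i$ being the potentials of the flows.

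**Theorem 6.2.** *In every metric space,*

$$\sup(D^r)\le\inf(P^r)\le63\,k^{1/3}\sup(D^r).$$

*There are finite instances with $\inf(P^r)\ge(\frac1{24}-o(1))k^{1/3}\sup(D^r)>0$. Thus the worst integrality gap of the standard relaxation, over undirected graphs of any size with $k$ groups, is $\Theta(k^{1/3})$.*

*Proof.* The first inequality is weak duality for $(D')$.

*The upper bound.* Put $\Lambda:=\sup(D^r)$ and $\rho:=\min_{S\ne\emptyset}\ell_r(S)/|S|$. We first show that

$$\rho\le21\,\Lambda\,k^{-2/3}.\tag{6.2}$$

We may assume $\rho>0$, and scale so that $\rho=2$. We smooth a maximizer by perturbing the objective at random, as in [8]. Let $z_1,\dots,z_k$ be independent with density $\omega(s)=2\sin^2\pi s$ on $[0,1]$, and put

$$G_x(z):=\max_S\{z_S-\ell_x(S)\}.$$

The maximizing set is almost surely unique. Let $q_i(x)=E\,\partial_iG_x(z)$ be the probability that it contains $i$. If $x\in C_i$, then $i$ is null in $\ell_x$, so $q_i(x)=1$. By (3.1), a maximizing set satisfies

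$$0\le z_S-\ell_x(S)\le|S|-2|S|+d(r,x).$$

Therefore

$$\|q(x)\|^2\le q_K(x)\le d(r,x).\tag{6.3}$$

Integration by parts gives $q_i(x)=-E[G_x(z)\,\omega'(z_i)/\omega(z_i)]$. The variables $\omega'(z_i)/\omega(z_i)$ are independent, with mean $0$ and variance $4\pi^2$. Since $|G_x-G_{x'}|\le d(x,x')$, Bessel's inequality gives

$$\|q(x)-q(x')\|\le2\pi\,d(x,x').\tag{6.4}$$

Put $R_0:=k^{2/3}/4$ and

$$f_i(x):=\max\{0,\ 1-q_i(x)^2-d(r,x)/R_0\}.$$

Then $f_i(r)=1$, and $f_i=0$ on $C_i$. If $x$ and $x'$ are within distance $R_0$ of $r$, then (6.3) and (6.4) give

$$\begin{aligned}\sum_i|f_i(x)-f_i(x')|&\le\|q(x)+q(x')\|\,\|q(x)-q(x')\|+\frac k{R_0}d(x,x')\\&\le(2\pi+4)k^{1/3}d(x,x').\end{aligned}$$

If, say, $d(r,x')>R_0$, then $f(x')=0$ and $0\le f_i(x)\le d(x,x')/R_0$, so the final bound holds again. Hence $\Lambda\ge k^{2/3}/(2\pi+4)$, which proves (6.2).

Now argue greedily. The dual value of a subfamily is at most $\Lambda$. So, when $j$ sets remain to be reached, (6.2) provides a non-empty subfamily $S$ of them with $\ell_r(S)\le21\Lambda j^{-2/3}|S|$. Removing $S$ and repeating, we get

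$$\ell_r(K)\le21\Lambda\sum_{j=1}^kj^{-2/3}\le63\,\Lambda k^{1/3}.$$

*The lower bound.* Put $m:=k^{2/3}$ and $\delta:=k^{-2}$. Call a coordinate of $\xi\in[0,\infty)^k$ *small* if it is less than $k^{-1/3}$. Let $Z$ be the set of $\xi$ with at most $2m+1$ small coordinates. This time put $v_\xi(S):=\|\xi|S\|$ and

$$M:=\{v_\xi\mid\xi\in Z\},\qquad C_i:=\{v_\xi\mid\xi\in Z,\ \xi_i=0\}.$$

Let $X$ consist of $M+\{\|\eta\|_\infty\le\delta\}$, with the distance $\min\{2,\|u-u'\|_\infty\}$, and a point $r$ at distance $1$ from all the others.

As in Theorem 5.3, a feasible network can be moved into $M\cup\{r\}$ at an extra cost $O(k\delta)$. Let $l$ be its length afterwards. A walk around it has length $2l$. Group the vertices of this walk by the integer part of the distance travelled. This gives at most $2l+1$ walks of length less than $1$, each lying in $\{r\}$ or in $M$.

If one of these walks starts at $v_\xi$ and meets $C_i$ for all $i\in S$, then $\|\xi|S\|<1$ by Lemma 5.2. So $S$ contains at most $m$ coordinates that are not small, and $|S|\le3m+1$. Thus $k\le(2l+1)(3m+1)$, and

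$$\inf(P^r)\ge(1/6-o(1))k^{1/3}.$$

Let $f$ be feasible for $(D^r)$. Passing to positive parts, we may assume $0\le f_i\le2$. Define $g\ge0$ on $Z$ by smoothing as before. For sign vectors $a$, the left side of (5.2) is now at most $1$. By (6.1) and $\|\nabla_\xi v_\xi(S)\|\le1$, we get $\sum_i|\partial_ig_i|\le\sqrt2$.

Let the $\xi_i$ be independent and exponential with mean $1$. Let $A$ be the event that at most $2m$ coordinates are small, and let $A_i$ be the same event with the $i$-th coordinate disregarded. Then $A\subset A_i\subset\{\xi\in Z\}$, and $A_i$ does not depend on $\xi_i$. As in (5.5),

$$E[1_Ag_K]\le\sum_iE[1_{A_i}g_i]\le k\delta+\sum_iE[1_{A_i}|\partial_ig_i|]\le k\delta+\sqrt2 .$$

By Markov's inequality, $\Pr(A)\ge1/2$. So $g_K(\xi)\le2k\delta+2\sqrt2$ for some $\xi\in Z$. Since $d(r,v_\xi)=1$,

$$f_K(r)\le1+\delta+2k\delta+2\sqrt2<4$$

for large $k$. By Tychonoff's theorem, $\sup(D^r)\le4$ holds already on a finite subspace that contains $r$ and meets every $C_i$. The primal value there is no smaller. We regard this subspace as a complete weighted graph. □

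## 7. Concluding remarks

Extensions of the Fermat–Torricelli problem to many convex sets, such as [17], keep a single junction and so remain convex programs. They do not cover $(P)$ for $k\ge4$.

When every $C_i$ is a point, solutions of $(D')$ correspond to the calibrations of Marchese and Massaccesi [15]. On graphs they include the simplex embeddings of Chakrabarty, Devanur and Vazirani [3], and the gap is then less than $2$ [2], [19]. So the use of nonlinear maps into a simplex as lower bounds is not new. Section 6 shows how much they lose when points are replaced by sets: order $k^{1/3}$ if one point is kept, and order $k^{1/2}$ if none is.

The upper bound of [4] is polylogarithmic but depends on the number of vertices, which is very large in our examples. Polynomial lower bounds in $k$ were known for the directed Steiner problem [22], [12]. The bound of [22] has order $\sqrt k$, and Theorem 6.2 shows that this order cannot occur in the rooted undirected problem.

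Theorem 3.1 can also be read as a Lipschitz partition of unity. Licht [13] gives sharp estimates for the standard partition of unity in terms of the Lebesgue number. For the complements of the $C_i$ this number may be of order $L/k$, so those estimates do not give (1.1).

Finally, let $e_1,\dots,e_k$ be the unit vectors of $X=R^k$, and let $C_i:=\{e_j/\sqrt2\mid j\ne i\}$. Then $L=1$. Comparing the first two coordinates of $f$ at $e_1/\sqrt2$ and $e_2/\sqrt2$ shows that (5.1) forces $t\le1/\sqrt2$. Hence the best factor over Euclidean spaces of all dimensions lies between $\sqrt2\,\kappa$ and $\sqrt{2\pi}\,\kappa$. By Theorem 4.4, the lower value is correct for $k=3$. We do not know whether it is correct for larger $k$.
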